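# HIGH-ACCURACY SEARCH FOR A MARKOVIAN TARGET UNDER DOUBLE LAYERS OF CONSTRAINTS BY MINIMUM-COST FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the allocation of divisible search effort over $K$ cells and $T$ time points, with limits on the cost at each time and on the total cost. The target moves as a Markov chain and detection is exponential. Let $N$ be $KT$ plus the number of positive transition probabilities, and let $r\le T+1$ be the number of finite cost limits. We prove that a plan within $\varepsilon$ of the maximum detection probability can be found with $O(r\sqrt T\,L^4)$ linear minimum-cost flow computations, where $L$ is logarithmic in $N$, $1/\varepsilon$ and the ratios of costs to detectabilities and limits. In real arithmetic the running time is $(r\sqrt T\,N^{1+o(1)}+r^4)L^{O(1)}$. For a fixed horizon this is almost linear in the size of the model. We also show that the local limits can encode a dense linear program, so a bound almost linear in $N$ for all horizons would solve such programs in almost quadratic time.

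## 1. Introduction

Koopman [12] posed the problem of distributing search effort to maximize the probability of detecting a stationary target. On a discrete space the objective is separable, and a search over one Lagrange multiplier solves the problem in nearly linear time (see Ibaraki and Katoh [10]). For a moving target separability is lost. Brown [3] and Washburn [17] treated a limit on the effort at each time by solving stationary problems repeatedly. Hohzaki and Iida [9] added a limit on the total amount and proposed two multiplier methods for the resulting double layers of constraints. They gave no complexity bound, but their measured times grew slowly with the number of cells and quickly with the number of time points. This raises a basic question. Can a moving target be handled, like a stationary one, in time almost linear in the size of the geographical space and polylogarithmic in the accuracy?

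General convex programming does not answer it. Applied directly, the cutting plane method of Jiang et al. [11] has a term $K^3T^3$, and the interior point bounds that we know are also polynomially superlinear in $K$. Sinkhorn-type methods for related entropic problems with capacities, such as that of Haasler et al. [7], have cheap iterations, but their linear rates depend on the instance. Chen et al. [4] solve flow problems with convex arc costs in almost-linear time, including entropic transport between two time points. With more time points the entropy of a Markov chain contains a *concave* term at each intermediate node, and their theorem does not apply.

We answer the question affirmatively for a Markovian target with exponential detection. If each cell has a bounded number of successors, our bound is $K^{1+o(1)}T^{5/2+o(1)}+T^4$ up to logarithmic factors. With the total limit alone it is $K^{1+o(1)}T^{3/2+o(1)}$. We know of no earlier bound for this problem that is almost linear in $K$, polynomial in $T$ and polylogarithmic in $1/\varepsilon$.

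The proof rests on two observations. First, the data processing inequality makes the dual objective strongly convex in the node throughputs with modulus $1/T$, while a proximal term of constant modulus cancels all its concave terms. Second, a maximum principle shows that halving the price of effort changes every throughput by a factor of at most four. This supplies the weights for the proximal term.

Several tools are borrowed. The decomposition of path entropy into arc and node terms is used by Akamatsu [1] in traffic assignment. Accelerated proximal iterations are due to Güler [6]; see also [13]. Mascherpa et al. [14] apply an entropic proximal step to an unknown initial marginal of a Schrödinger bridge. Our reduction of convex to linear flows follows the scaling tradition of Hochbaum and Shanthikumar [8].

Section 2 states the problem and the main theorem. Section 3 derives optimality conditions and the two observations. Section 4 gives the method and proves its validity. Section 5 relates the local limits to linear programming.

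## 2. Description and Formulation of the Problem

- (AS1) The cells are $1,\dots,K$ and the times are $1,\dots,T$. A pair $v=(i,t)$ is called a *point*, and $V$ is the set of points. The target's path $X_1,\dots,X_T$ is a Markov chain with initial distribution $p_0(i)$ and transition probabilities $p_t(i,j)$, $1\le t<T$.
- (AS2) The effort $\varphi(i,t)$ has an upper bound $m_{it}\in(0,\infty]$ and a unit cost $c_{it}>0$. The cost at time $t$ is limited by $\Phi(t)\in(0,\infty]$, and the total cost by $M\in(0,\infty)$.
- (AS3) A target at $(i,t)$ is detected with probability $1-\exp(-\alpha_{it}\varphi(i,t))$, where $\alpha_{it}\ge0$. Given the path, detections at different times are independent.

The problem is

$$P_M:\quad \max_\varphi\ P(\varphi)=1-\mathrm E\exp\Big(-\sum_{t}\alpha_{X_t t}\,\varphi(X_t,t)\Big)$$

subject to

$$0\le\varphi(i,t)\le m_{it},\qquad \sum_i c_{it}\varphi(i,t)\le\Phi(t),\qquad \sum_{i,t}c_{it}\varphi(i,t)\le M .$$

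Brown's problem for a Markovian target is the case $M=\sum_t\Phi(t)$.

Let $N$ be $KT$ plus the number of positive $p_t(i,j)$. Let $r$ be the number of finite limits among $M$ and the $\Phi(t)$. Let $W\ge1$ bound all ratios $c_{it}/(\alpha_{it}\Phi(t))$ and $c_{it}/(\alpha_{it}M)$ with $\alpha_{it}>0$. For $0<\varepsilon<1$ put $L=1+\log(NW/\varepsilon)$. A feasible plan is *$\varepsilon$-optimal* if its detection probability is within $\varepsilon$ of the maximum. We count arithmetic operations on real numbers, including $\exp$, $\log$ and rounding, at unit cost.

**Theorem 1** *Under (AS1)–(AS3), an $\varepsilon$-optimal plan can be computed deterministically with $O(r\sqrt T\,L^4)$ linear minimum-cost flow problems, each having $O(NL)$ arcs and integer data of $O(L)$ bits. The total running time is*

$$\big(r\sqrt T\,N^{1+o(1)}+r^4\big)L^{O(1)}. \tag{1}$$

The bound needs no mixing condition and no lower bound on the transition probabilities.

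## 3. Conditions for Optimality and a Dual Flow Problem

### 3.1 A network with entries and exits

Let $\eta$ be a power of two with $\varepsilon/(40N)<\eta\le\varepsilon/(20N)$. We use the variables $u_v=\alpha_v\varphi(v)$ in the box

$$\mathcal B=\prod_v[0,h_v],\qquad h_v=\min\{\alpha_vm_v,\ \log(1/\eta)\}.$$

Where $\alpha_v=0$, we put $h_v=0$ and spend no effort. The finite limits become $Cu\le\mathbf 1$, where $C$ has $r$ rows, entries in $[0,W]$, and at most $2N$ nonzero entries.

Form a network on $V$, a source $\sigma$ and a sink $\tau$, with the following arcs and weights.

- For each $v=(i,t)$ there is an *entry* $(\sigma,v)$. Its weight $\pi_{\sigma v}$ is $\max\{p_0(i),\eta\}$ if $t=1$, and $\eta$ otherwise.
- If $p_t(i,j)\ge\eta$, there is an arc from $v=(i,t)$ to $w=(j,t+1)$ of weight $\pi_{vw}=p_t(i,j)$.
- For each $v=(i,t)$ there is an *exit* $(v,\tau)$. Its weight $\pi_{v\tau}$ is $1$ if $t=T$, and $\eta$ otherwise.

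For a $\sigma$–$\tau$ path $\omega$, let $\pi(\omega)$ be the product of its arc weights and $u(\omega)$ the sum of $u_v$ over its points. Define

$$F(u)=\sum_\omega\pi(\omega)e^{-u(\omega)},\qquad G(u)=F(u)+\eta^2\sum_vu_v,$$

and let $G^*=\min\{G(u)\mid u\in\mathcal B,\ Cu\le\mathbf 1\}$.

**Lemma 1** *On $\mathcal B$ we have $F\le2$, and $G$ is $\eta^3$-strongly convex. If $u\in\mathcal B$, $Cu\le\mathbf 1$ and $G(u)\le G^*+\eta$, then the corresponding plan is $\varepsilon$-optimal.*

**Proof:** Trajectories that use an omitted transition have probability at most $N\eta$. The continuations from any point to $\tau$ have total weight at most $1+T\eta\le2$. Hence the added entry weights contribute at most $2N\eta$, and the early exits of the original trajectories at most $T\eta$. Thus, for $u\in\mathcal B$,

$$-N\eta\le F(u)-(1-P)\le3N\eta .$$

In particular $F\le2$. Also $0\le G-F\le N\eta$.

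Truncating the $u_v$ of an optimal plan at $\log(1/\eta)$ preserves feasibility. It loses at most $\eta$, since an affected trajectory still escapes with probability at most $\eta$. The total loss is therefore at most $5N\eta+2\eta<\varepsilon$.

Every term of $F$ is convex. The term of the path $\sigma,v,\tau$ depends only on $u_v$ and has second derivative at least $\eta^3$. This gives strong convexity. **Q.E.D.**

### 3.2 Relation between prices and optimal solutions

For a vector $y>0$ of prices, consider

$$RP(y):\quad\min_{u\in\mathcal B}\ F(u)+y\cdot u .$$

Its solution is unique and is denoted by $u^y$. Define the usual forward and backward sums, with $w$ ranging over points:

$$R_v=\pi_{\sigma v}+\sum_wR_we^{-u_w}\pi_{wv},\qquad S_v=\pi_{v\tau}+\sum_w\pi_{vw}e^{-u_w}S_w. \tag{2}$$

They give $F$ and its gradient in $O(N)$ operations. Indeed,

$$q_v=R_ve^{-u_v}S_v=-\partial F/\partial u_v$$

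is the sum of the terms of $F$ whose paths pass through $v$. Write $[x]_0^h$ for the projection of $x$ on $[0,h]$. By convexity, $u$ solves $RP(y)$ if and only if

$$u_v=\big[\log(R_vS_v/y_v)\big]_0^{h_v},\qquad v\in V. \tag{3}$$

Let $q^y$ be the vector $q$ at $u^y$.

**Lemma 2** *For every $y>0$ and every point $v$, we have $q^y_v\le q^{2y}_v\le4q^y_v$.*

**Proof:** Use unprimed symbols for $y$ and primed symbols for $2y$. Put

$$x_v=\log(R'_v/R_v),\qquad z_v=\log(2S_v/S'_v).$$

The two arguments of the projection in (3) differ by $x_v-z_v$. Projection is monotone and nonexpansive, so $u'_v-u_v=\kappa_v(x_v-z_v)$ for some $\kappa_v\in[0,1]$. Consequently both

$$\bar x_v=x_v-(u'_v-u_v)\quad\text{and}\quad \bar z_v=z_v+(u'_v-u_v)$$

lie between $x_v$ and $z_v$. The recursions (2) give

$$e^{x_v}=\frac{\pi_{\sigma v}+\sum_wR_we^{-u_w}\pi_{wv}\,e^{\bar x_w}}{R_v},\qquad
e^{-z_v}=\frac{\frac12\pi_{v\tau}+\sum_w\pi_{vw}e^{-u_w}S_w\,e^{-\bar z_w}}{S_v}.$$

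The first expression is an average of $1$ and the $e^{\bar x_w}$, with positive weight on $1$. The second is an average of $1/2$ and the $e^{-\bar z_w}$, with positive weight on $1/2$.

Let $\mu$ be the largest of all the $x_v$ and $z_v$. If $\mu>\log2$, these averages give $x_v<\mu$ and $z_v<\mu$ for every $v$, a contradiction. In the same way the smallest of these numbers cannot be negative. Hence $x_v,z_v,\bar x_v\in[0,\log2]$, and

$$q'_v/q_v=e^{\bar x_v}\cdot2e^{-z_v}\in[1,4].$$

**Q.E.D.**

### 3.3 The dual flow problem

Let $f$ be a $\sigma$–$\tau$ flow that is positive on every arc $a$. Write $f_v$ for its throughput at $v$ and $f_V=(f_v)_{v\in V}$. Its value is $|f|=\sum_af_a-\sum_vf_v$. Routing the flow out of each point in proportion to the arc flows gives the path measure

$$Q_f(\omega)=\prod_{a\in\omega}f_a\Big/\prod_{v\in\omega\cap V}f_v. \tag{4}$$

Its total mass is $|f|$, and its masses through $a$ and $v$ are $f_a$ and $f_v$.

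For $u\in\mathcal B$, the measure $\pi(\omega)e^{-u(\omega)}$ equals $Q_f$ for the flow

$$f_{\sigma v}=\pi_{\sigma v}e^{-u_v}S_v,\qquad f_{vw}=R_ve^{-u_v}\pi_{vw}e^{-u_w}S_w,\qquad f_{v\tau}=R_ve^{-u_v}\pi_{v\tau},$$

whose throughput is $f_v=q_v$. All of $R_v,S_v,e^{-u_v},\pi_a$ are at least $\eta$, and $F\le2$. Hence this flow satisfies

$$\eta^5\le f_a\le2,\qquad\eta^5\le f_v\le2,\qquad\sum_vf_v\le2T. \tag{5}$$

It also determines the plan, by

$$u_v=\log\frac{\pi_{\sigma v}\pi_{v\tau}f_v}{f_{\sigma v}f_{v\tau}}. \tag{6}$$

Let $f^y$ be the flow of $u^y$. With $E(x)=x\log x-x$, define

$$H(f)=\sum_a\big(E(f_a)-f_a\log\pi_a\big)-\sum_vE(f_v),\qquad J_y(f)=H(f)+\sum_vh_v(f_v-y_v)^+ .$$

Finally put

$$d(x,x')=x\log(x/x')-x+x',\qquad D(f,f')=\sum_\omega d\big(Q_f(\omega),Q_{f'}(\omega)\big).$$

Taylor's formula gives

$$d(x,x')\ge\frac{(x-x')^2}{2\max\{x,x'\}}. \tag{7}$$

**Lemma 3** *Let $f,f'$ be positive flows.*

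- (i) *$H(f)-H(f')-\nabla H(f')\cdot(f-f')=D(f,f')$.*
- (ii) *$D(f,f')$ is at least each $d(f_a,f'_a)$ and each $d(f_v,f'_v)$. Moreover,*
$$D(f,f')\ge\frac1T\sum_vd(f_v,f'_v).$$
- (iii) *$J_y(f)-J_y(f^y)\ge D(f,f^y)$.*

**Proof:** (i) By (4) and the formula for $|f|$, both sides equal $\sum_ad(f_a,f'_a)-\sum_vd(f_v,f'_v)$.

(ii) The function $d$ is nonnegative, jointly convex and positively homogeneous. Merging paths into one class, or discarding paths, can therefore only decrease the sum defining $D$. Keeping only the paths through one arc or one point gives the first assertion. A path contains at most one point of time $t$, so

$$D(f,f')\ge\sum_id(f_{(i,t)},f'_{(i,t)}).$$

Averaging over $t$ gives the second assertion.

(iii) By (4), and since $Q_{f^y}=\pi e^{-u^y}$,

$$H(f)=\sum_\omega Q_f(\omega)\log\frac{Q_f(\omega)}{\pi(\omega)}-|f|=D(f,f^y)-u^y\cdot f_V-F(u^y).$$

Also $h_v(f_v-y_v)^+\ge u^y_v(f_v-y_v)$. Equality holds at $f_v=q^y_v$, because (3) gives $u_v^y=h_v$ when $q_v^y>y_v$ and $u_v^y=0$ when $q_v^y<y_v$. Thus

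$$J_y(f)\ge D(f,f^y)-F(u^y)-y\cdot u^y,$$

with equality at $f=f^y$. **Q.E.D.**

## 4. Method for an Optimal Solution

We use three published results.

**(F1)** (van den Brand et al. [2, Theorem 1.1].) An integral minimum-cost flow on $m$ arcs, with integer demands and capacities bounded by $U_1$ and integer costs bounded by $U_2$, can be found deterministically in time $m^{1+o(1)}\log U_1\log U_2$.

**(F2)** (Schmidt, Le Roux and Bach [15, Proposition 4].) Let $\Psi$ be $\mu$-strongly convex on a Euclidean space, with a $\bar\mu$-Lipschitz gradient, and put $\gamma=\mu/\bar\mu$. Let $z^0=x^0$ and

$$x^k=z^{k-1}-\frac{\nabla\Psi(z^{k-1})+e_k}{\bar\mu},\qquad z^k=x^k+\frac{1-\sqrt\gamma}{1+\sqrt\gamma}(x^k-x^{k-1}).$$

Then

$$\sqrt{\Psi(x^k)-\min\Psi}\le(1-\sqrt\gamma)^{k/2}\sqrt{2(\Psi(x^0)-\min\Psi)}+\sqrt{2/\mu}\,\sum_{i\le k}\|e_i\|.$$

**(F3)** (Vaidya [16].) For $0<\rho<1$, a deterministic cutting plane method makes $O(r\log(2r/\rho))$ queries $\nu\in\mathbb R^r$, receives a nonzero vector $s$ for each, and uses $O(r^4\log(2r/\rho))$ other operations. At the end, the intersection of $[0,3]^r$ with the half-spaces $\{\nu'\mid s\cdot(\nu'-\nu)\ge0\}$ contains no ball of radius $\rho$.

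### 4.1 Convex flows by linear flows

**Lemma 4** *Consider a feasible circulation problem on $m$ arcs. Suppose that the arc bounds are multiples of $\delta$ in $[0,U\delta]$, where $U\ge2$ is an integer, and that the arc costs are convex and $\ell$-Lipschitz between their bounds. Then a circulation within $6m\ell\delta$ of the minimum can be found with $O(\log mU)$ linear minimum-cost flow problems. Each has $O(m\log U)$ arcs and integer data of $O(\log mU)$ bits.*

**Proof:** Rescale so that $\delta=\ell=1$, and call the costs $\psi_a$. By integrality of circulation polytopes, a real optimum can be rounded to an integral circulation, moving each coordinate by at most one. So the best integral circulation $f^\circ$ is within $m$ of the real minimum. One flow computation gives a feasible integral $f$, whose gap to $f^\circ$ is at most $mU$.

Given $f$, interpolate $\psi_a(f_a+\Delta)-\psi_a(f_a)$ linearly at those of $\Delta=0,\pm1,\pm2,\pm4,\dots$ that respect the bounds. The interpolant $\hat\psi_a$ is convex and is at least the true increment. If $\Delta^\circ_a=f^\circ_a-f_a\ne0$, some interpolation point lies between $\Delta^\circ_a/2$ and $\Delta^\circ_a$. Convexity of $\hat\psi_a$ and $\psi_a$ then gives

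$$\hat\psi_a(\Delta^\circ_a/2)\le\tfrac12\big(\psi_a(f^\circ_a)-\psi_a(f_a)\big).$$

This also holds when $\Delta_a^\circ=0$. Hence the minimum of $\sum_a\hat\psi_a$ over circulations is at most minus half the gap.

This minimization is a linear flow problem with one arc for each linear piece and with integer capacities. Round its slopes to multiples of $1/(mU)$, which changes the cost of any feasible solution by at most one. Adding an integral optimum to $f$ then replaces a gap $g$ by at most $g/2+2$. After $\lceil\log_2mU\rceil$ rounds the gap is at most $5$, and $m+5\le6m$. **Q.E.D.**

### 4.2 Algorithm for given prices

Suppose that we know powers of two $g_v$ with

$$q^{2y}_v\le g_v\le8q^{2y}_v. \tag{8}$$

Let $\mathcal F$ be the set of flows with $\eta^5\le f_a\le2$ and $g_v/32\le f_v\le g_v$. By (5) and Lemma 2, $f^y\in\mathcal F$. Use the Euclidean norm $\|s\|^2=\sum_vs_v^2/g_v$, and consider

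$$NP(z):\quad\Psi(z)=\min_{f\in\mathcal F}\ J_y(f)+16\|f_V-z\|^2 .$$

The cost attached to the throughput $s=f_v$ is

$$-E(s)+16(s-z_v)^2/g_v+h_v(s-y_v)^+.$$

It is convex on $[g_v/32,g_v]$, since $-1/s+32/g_v\ge0$ there. Split each point into an arc, and add a return arc from $\tau$ to $\sigma$ with zero cost and capacity $2N$. Then $NP(z)$ is a circulation problem with convex costs on $O(N)$ arcs.

For $-g\le z\le2g$ these costs are $O(L)$-Lipschitz. All bounds are multiples of any sufficiently small power of two, namely one not exceeding $\eta^5/32$. So if $\log(1/\zeta)=O(L)$, Lemma 4 solves $NP(z)$ within $\zeta$ by $O(L)$ linear flow problems of the size stated in Theorem 1.

Given a tolerance $0<\theta\le1/2$, put

$$\xi=\Big(\frac{\theta\eta^5}{6}\Big)^2,\qquad k_0=\Big\lceil16\sqrt T\log\big(92\sqrt{T/\xi}\big)\Big\rceil,\qquad\zeta=\frac{\xi}{64^2k_0^2T}.$$

**Algorithm HALVE$(y,g)$**

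- (H1) Set $x^0=z^0=g$.
- (H2) For $k=1,\dots,k_0$, solve $NP(z^{k-1})$ within $\zeta$. Let $x^k$ be the throughput vector of the solution, and set
$$z^k=x^k+\frac{8\sqrt T-1}{8\sqrt T+1}(x^k-x^{k-1}).$$
- (H3) Solve $NP(x^{k_0})$ within $\zeta$ and return the flow $f$.

Since $0\le x^k\le g$, every $z^k$ lies between $-g$ and $2g$.

**Lemma 5** *Under (8), every arc flow and every throughput returned by HALVE has relative error at most $\theta$ with respect to $f^y$.*

**Proof:** By Lemma 3(i), (ii) and (7), the function $H(f)-\|f_V\|^2/(2T)$ is convex on $\mathcal F$. Therefore

$$\Theta(s)=\min\{J_y(f)\mid f\in\mathcal F,\ f_V=s\}$$

is a closed $(1/T)$-strongly convex function, with value $+\infty$ where no such flow exists. By Lemma 3(iii), its minimizer is $q^y$ and its minimum is $J_y(f^y)$.

The function $\Psi(z)=\min_s\{\Theta(s)+16\|s-z\|^2\}$ is a Moreau envelope of $\Theta$, so it has the same minimum and minimizer. If $s(z)$ denotes the minimizing $s$, its gradient is $32(z-s(z))$, which is $32$-Lipschitz. The conjugate of $\Psi$ is $\Theta^*+\|\cdot\|^2/64$, whose gradient is $(T+1/32)$-Lipschitz. Thus $\Psi$ is $1/(2T)$-strongly convex.

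Strong convexity of the inner problem gives $16\|x^k-s(z^{k-1})\|^2\le\zeta$. So (H2) is the iteration in (F2), with $\bar\mu=32$, $\mu=1/(2T)$ and $\|e_k\|\le8\sqrt\zeta$. By (5) and (8),

$$\Psi(g)-\min\Psi\le16\|g-q^y\|^2\le16\sum_vg_v\le256T.$$

It follows that

$$\sqrt{\Psi(x^{k_0})-\min\Psi}\le23\sqrt T\,e^{-k_0/(16\sqrt T)}+16k_0\sqrt{T\zeta}\le\sqrt\xi/2.$$

The returned flow therefore satisfies $J_y(f)\le\Psi(x^{k_0})+\zeta\le J_y(f^y)+\xi$, and Lemma 3(iii) gives $D(f,f^y)\le\xi$.

All arc flows and throughputs of $f$ and $f^y$ are at most $16$. By Lemma 3(ii) and (7), each differs between the two flows by at most $\sqrt{32\xi}\le\theta\eta^5$. The lower bounds in (5) finish the proof. **Q.E.D.**

We now lower the prices from a level at which no search is worthwhile.

**Algorithm PRICE$(y)$**, for $y_v\ge\eta^2$

- (P1) Set $j_0=\lceil\log_2(2/\eta^2)\rceil$. Let $f$ be the flow of $u=0$.
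- (P2) For $j=j_0-1,\dots,0$, let $g_v$ be the least power of two that is at least $2f_v$, and replace $f$ by the output of HALVE$(2^jy,g)$.
- (P3) Evaluate (6) at $f$, project the result on $\mathcal B$, and return it as $\hat u$.

**Theorem 2** *If all $y_v\ge\eta^2$, $0<\theta\le1/2$ and $\log(1/\theta)=O(L)$, then PRICE returns $\hat u\in\mathcal B$ with $\|\hat u-u^y\|_\infty\le6\theta$. It solves $O(\sqrt T\,L^3)$ linear flow problems.*

**Proof:** At $u=0$ we have $R_vS_v\le2\le2^{j_0}y_v$. By (3), the initial flow is exactly optimal for the prices $2^{j_0}y$.

Suppose $f_v$ is within a factor two of its optimal value $q_v$ for the prices $2^{j+1}y$. Then $q_v\le2f_v\le g_v\le4f_v\le8q_v$, which is (8) for the prices $2^jy$. Lemma 5 restores the factor two at these prices, so induction applies to all stages.

At the end, each of the three flow values in (6) has logarithmic error at most $2\theta$. Projection on $\mathcal B$ does not increase the error. There are $O(L)$ stages, each has $O(\sqrt T\,L)$ steps, and each step uses $O(L)$ linear flow problems. **Q.E.D.**

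### 4.3 Adjustment of the multipliers

For multipliers $\nu\in\mathbb R^r_+$ of the cost limits, put

$$\Gamma(\nu)=\min_{u\in\mathcal B}\{G(u)+\nu\cdot(Cu-\mathbf 1)\}.$$

The minimizer $u(\nu)$ solves $RP(y)$ for $y=\eta^2\mathbf 1+C^\top\nu$. The function $\Gamma$ is concave, with supergradient $Cu(\nu)-\mathbf 1$. Fix

$$\Lambda=4rNW/\eta,\qquad\Delta=\Lambda^{-13},\qquad\theta=\frac{\Delta}{36\Lambda},\qquad\rho=\frac{\Delta}{4\Lambda}.$$

**Algorithm SEARCH**

- (S1) Run the method (F3) with radius $\rho$. Answer a query outside $[0,3]^r$ by the inward normal of a violated face.
- (S2) At a query $\nu\in[0,3]^r$, compute $\hat u=$ PRICE$(\eta^2\mathbf 1+C^\top\nu)$ and record the feasible point
$$\tilde u=\hat u\big/\max\{1,\max_j(C\hat u)_j\}.$$
Answer with $C\hat u-\mathbf 1$. If this vector is zero, go to (S3).
- (S3) Return the plan of the recorded point with the least value of $G$.

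**Proof of Theorem 1:** For $u,u'\in\mathcal B$ we have

$$\|Cu-\mathbf 1\|_1\le\Lambda,\qquad \|Cu-Cu'\|_1\le\Lambda\|u-u'\|_\infty,\qquad |G(u)-G(u')|\le\Lambda\|u-u'\|_\infty .$$

The last bound uses $0\le q_v\le 2$. The first shows that $\Gamma$ is $\Lambda$-Lipschitz in the maximum norm.

Since $u=0$ satisfies the cost limits strictly, there is $\nu^*\ge0$ with $\Gamma(\nu^*)=G^*$. From

$$0\le G^*\le G(0)-\sum_j\nu_j^*\le2-\sum_j\nu_j^*$$

we get $\nu^*\in[0,2]^r$. The cube $\mathcal K=\nu^*+[0,2\rho]^r$ thus lies in $[0,3]^r$, and $\Gamma\ge G^*-\Delta/2$ on it.

Call a query $\nu\in[0,3]^r$ *good* if $\Gamma(\nu)\ge G^*-\Delta$. If $\nu$ is not good, Theorem 2 and concavity give, for every $\nu'\in\mathcal K$,

$$(C\hat u-\mathbf 1)\cdot(\nu'-\nu)\ge\Gamma(\nu')-\Gamma(\nu)-18\Lambda\theta>0 .$$

So the answer is nonzero and its half-space contains $\mathcal K$. The half-spaces from (S1) also contain $\mathcal K$. Since $\mathcal K$ contains a ball of radius $\rho$, (F3) implies that some query is good.

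Let $\nu$ be good and let $u^*$ attain $G^*$. By Lemma 1,

$$\frac{\eta^3}{2}\|u(\nu)-u^*\|_2^2\le G(u^*)+\nu\cdot(Cu^*-\mathbf 1)-\Gamma(\nu)\le\Delta .$$

As $1/\eta\le\Lambda$, this gives $\|\hat u-u^*\|_\infty\le\chi:=2\Lambda^{-5}$. Hence $C\hat u\le(1+\Lambda\chi)\mathbf 1$. Since $\hat u_v\le\Lambda$, rescaling moves each coordinate by at most $\Lambda^2\chi$. Therefore

$$G(\tilde u)\le G^*+2\Lambda^3\chi=G^*+4\Lambda^{-2}\le G^*+\eta .$$

By Lemma 1 the returned plan is $\varepsilon$-optimal.

Finally, $\log\Lambda=O(L)$, so there are $O(rL)$ queries. Each uses $O(\sqrt T\,L^3)$ linear flow problems, and each such problem is built in $O(NL)$ operations. Together with (F1) and (F3), this gives (1). **Q.E.D.**

## 5. Local Limits and Linear Programming

It is natural to ask whether the powers of $T$ in (1) can all be removed. We show that doing so would give an almost optimal algorithm for the following standard form of dense linear programming.

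$LP(A,\delta)$: Given $A\in[-1,1]^{n\times n}$ such that $Ax=0$ for some probability vector $x$, find a probability vector $\hat x$ with $\|A\hat x\|_\infty\le\delta$.

**Theorem 3** *Let $n\ge3$ and $0<\delta\le1$. Then $LP(A,\delta)$ reduces in $O(n^2)$ operations to finding an $\varepsilon$-optimal plan for an instance of $P_M$ with*

$$K=2n+1,\quad T=n+2,\quad N=O(n^2),\quad W=O(n),\quad \varepsilon=\delta^2/(10^4n^6).$$

*Consequently, for any $c\ge0$, an algorithm for $P_M$ with running time $N^{1+o(1)}T^cL^{O(1)}$ would solve $LP(A,\delta)$ in time $n^{2+c+o(1)}\log^{O(1)}(2/\delta)$.*

**Proof:** Put $B_{ji}=2+A_{ji}$ for $j\le n$, and $B_{n+1,i}=2$. Let $B_i=\sum_jB_{ji}$ and $Z=\sum_iB_i$, so that $n(n+1)\le Z\le4n^2$.

Take cells $i$ and $i'$ for $i=1,\dots,n$, and one absorbing cell. The target starts in cell $i$ with probability $B_i/Z$. If it is in $i$ at time $j$, it moves to $i'$ with probability $B_{ji}/\sum_{k\ge j}B_{ki}$, and otherwise stays. From $i'$ it moves to the absorbing cell. It thus visits both $(i,1)$ and $(i',j+1)$ with probability $B_{ji}/Z$.

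Give $(i,1)$ the cost $B_i$ and $(i',j+1)$ the cost $B_{ji}$. At these points set $\alpha=1$ and upper bound $1$. Elsewhere set $\alpha=0$. The limits are

$$\Phi(1)=Z-2(n+1)>0,\qquad\Phi(j+1)=2\quad(1\le j\le n+1),\qquad M=Z .$$

For a feasible plan put $x_i=1-\varphi(i,1)$ and $z_{ji}=\varphi(i,1)+\varphi(i',j+1)\in[0,2]$. The limits imply $\sum_{j,i}B_{ji}z_{ji}\le Z$. Expanding $e^{-z}$ about $z=1$, we obtain

$$1-P(\varphi)=\sum_{j,i}\frac{B_{ji}}Ze^{-z_{ji}}\ge\frac1e+\frac1{2e^2}\sum_{j,i}\frac{B_{ji}}Z(z_{ji}-1)^2 .$$

A probability vector $x^*$ with $Ax^*=0$ gives the feasible plan $\varphi(i,1)=1-x_i^*$, $\varphi(i',j+1)=x_i^*$, which attains $1/e$. Since $B_{ji}\ge1$, every $\varepsilon$-optimal plan therefore satisfies

$$|\varphi(i',j+1)-x_i|=|z_{ji}-1|\le\beta:=\sqrt{2e^2Z\varepsilon}\le\frac{\delta}{12n^2}.$$

The limit at time $j+1$ gives $(Bx)_j\le2+3n\beta$. The limit at time $1$ gives $\sum_j(Bx)_j\ge2(n+1)$. Together they yield $|(Bx)_j-2|\le3n^2\beta$ for all $j$. The last row shows that $\sum_ix_i\ge1/2$. Subtracting it from the other rows gives $\|Ax\|_\infty\le6n^2\beta\le\delta/2$. Hence $\hat x=x/\sum_ix_i$ solves $LP(A,\delta)$. **Q.E.D.**

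Theorem 3 is a reduction, not an unconditional lower bound. We know of no high-accuracy algorithm for dense linear programs running in time $n^{2+o(1)}$; the best general methods rely on fast matrix multiplication [5].

## 6. Conclusions

For a Markovian target with exponential detection, the search problem with double layers of constraints reduces to $T^{3/2}L^{O(1)}$ linear minimum-cost flow problems. With the total limit alone, $\sqrt T\,L^{O(1)}$ of them suffice. For a fixed horizon, the moving target can thus be handled in almost the time needed to read its transition probabilities.

The proof uses the layers only through the nonnegative matrix $C$. It applies equally to limits on cells, regions or time windows, with $r$ counting all limits and with the cost of multiplying by $C$ added at each query.

The result is theoretical, and we have not tested the method numerically. It does not cover the general concave reward of [9], or targets given by an arbitrary list of paths. We leave open whether the factor $\sqrt T$ can be removed when only the total amount is limited.
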